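\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}

\newcommand{\la}{\lambda}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\vp}{{\mathbf p}}
\newcommand{\vu}{{\mathbf u}}
\newcommand{\vv}{{\mathbf v}}
\newcommand{\ve}{{\mathbf e}}
\newcommand{\vpi}{{\boldsymbol \pi}}
\DeclareMathOperator{\arsinh}{arsinh}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{\textbf{Ergodicity and the slowest rate of convergence for periodic birth and death processes on $\mathbb{Z}$ with given mean intensities}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

We consider birth and death processes on $\Z$ with bounded, continuous, $1$-periodic intensities, of which only the (positive) mean values are known. The shape and the phase of an intensity may vary from state to state. We give necessary and sufficient conditions for all such processes to be ergodic, and for at least one to be ergodic. When all are ergodic, we obtain attainable bounds for the limiting distribution, a truncation bound, and the exact worst-case rate of convergence. This rate is the limit of numbers computed by a scalar recursion, with no weights to be guessed. For the means of the double-ended queue it is found in closed form.

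\section{Introduction}

The subject of this paper is a particle on the integers which jumps from $i$ to $i+1$ with intensity $\la_i(t)$ and to $i-1$ with intensity $\mu_i(t)$. Its position $X(t)$ is a non-homogeneous birth and death process (BDP) on $\Z$. The standard example is the double-ended queue, in which $X(t)$ is the number of waiting passengers minus the number of waiting taxis.

Satin, Razumchik, Zeifman and Kovalev \cite{SRZK} obtained convergence, concentration and truncation bounds for such processes, allowing the intensities to depend jointly on time and state. They use the logarithmic norm method \cite{Z95}, which requires a sequence of weights $d_k$ to be found for each model. In both of their examples the intensities are periodic. For periodic intensities the most accessible data are the mean values, and so we ask: \emph{what do the period and the mean intensities alone guarantee?}

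For intensities of the form $\la_k a(t)$, $\mu_k b(t)$ on the half-line, conditions in terms of the means were given by Granovsky and Zeifman \cite{GZ}; see also \cite{ZLOSS} for the limiting characteristics of periodic BDPs. In particular, the $M_t/M_t/1$ queue with mean intensities $a<b$ converges at least at the rate $(\sqrt b-\sqrt a)^2$ of the averaged queue. When the phase depends on the state, averaging can fail even qualitatively. This effect is familiar from ratchets and stochastic pumps \cite{Rei}, and optimal driving of a two-state pump, under other constraints, is studied in \cite{BR}. For homogeneous BDPs the rate of convergence has exact variational representations \cite{vD,Chen}. We have not found in the literature an exact criterion or an exact rate for the class of all periodic BDPs with a given period and given means.

The paper has two aims. The first is to settle the question of ergodicity, for period $1$ and bounded positive means $a_i$ of $\la_i(t)$ and $b_i$ of $\mu_i(t)$. It turns out to be governed by two homogeneous BDPs, with birth and death intensities
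$$
\left(e^{a_i}-1,\ 1-e^{-b_i}\right)\qquad\mbox{and}\qquad\left(1-e^{-a_i},\ e^{b_i}-1\right).
$$
All processes of the class are ergodic exactly when these two are. Their stationary distributions are then the best possible stochastic bounds for the limiting regime (Theorem~1).

The second aim is to find the slowest rate of convergence. We do this for every truncated state space (Theorem~2), and on $\Z$ whenever all processes of the class are ergodic (Theorem~3). For the double-ended queue (Corollary~2), on a half-line with outward mean $a$ and inward mean $b$, the classical condition $a<b$ and the classical rate $a+b-2\sqrt{ab}$ become
$$
e^a+e^{-b}<2\qquad\mbox{and}\qquad a+b-2\arsinh\sqrt{(1-e^{-a})(e^b-1)}.
$$
Thus for $a\ge\ln2$ no inward mean, however large, guarantees ergodicity.

Like \cite{SRZK,Z95}, we work with the equations for the tail probabilities, which amounts to Siegmund duality \cite{Sieg}. The new ingredient is an inequality for periodic solutions of a scalar equation (Lemma~2). It is applied to the slowest process with the help of the usual first-order condition of optimal control.

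Below, $\|\cdot\|$ is the $l_1$-norm, $\ve_k$ is the $k$th unit vector, and $\Pr_j$ refers to the initial condition $X(0)=j$. For a real number $z$ we write $z_\pm=\max(\pm z,0)$.

\section{Preliminaries}

Fix positive numbers $a_i,b_i$, $i\in\Z$, with $S=\sup_i a_i+\sup_i b_i<\infty$. Let $\cP$ be the class of all BDPs on $\Z$ whose intensities are non-negative, continuous, $1$-periodic, bounded uniformly in $i$ and $t$, and satisfy
\begin{equation}\label{means}
\int_0^1\la_i(t)\,dt=a_i,\qquad \int_0^1\mu_i(t)\,dt=b_i.
\end{equation}
The uniform bound may depend on the process. A period $T$ is reduced to $1$ by a change of the time unit, which multiplies all means by $T$.

The distribution $\vp(t)$ of $X(t)$ solves the forward Kolmogorov system $\vp'=A(t)\vp$, whose Cauchy operator is denoted by $U(t,s)$. The chain $X(0),X(1),\dots$ is homogeneous, irreducible and aperiodic. We call $X(t)$ \emph{ergodic} if this chain is positive recurrent. Equivalently, there is a $1$-periodic probability solution $\vpi(t)$, the limiting regime. In that case $\|\vp(t)-\vpi(t)\|\to0$ for every initial distribution.

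The tails $F_k(t)=\Pr(X(t)\ge k)$ solve the system
\begin{equation}\label{tail}
u_k'=\la_{k-1}(t)(u_{k-1}-u_k)+\mu_k(t)(u_{k+1}-u_k).
\end{equation}
Its Cauchy operator $V(t,s)$ in $l_\infty$ is a non-negative matrix with unit row sums. Put $K=V(1,0)$.

The process truncated to $\{m,\dots,n\}$ is obtained by putting $\mu_m=\la_n=0$. The difference of two of its tail vectors solves \eqref{tail} for $m<k\le n$, with $u_m=u_{n+1}=0$. Let $V_{m,n}(t,s)$ be the Cauchy operator of this finite system and $K_{m,n}=V_{m,n}(1,0)$. We need three standard facts.

\smallskip
(A) \emph{The entries of $V_{-n,n}(t,s)$ are non-negative and increase to those of $V(t,s)$.} Indeed, add to the matrix of \eqref{tail} a multiple of the identity that makes it non-negative, and expand the Cauchy operator in the Picard series. Truncation retains the terms whose indices stay in the window.

\smallskip
(B) \emph{The diagonal entries of $V_{m,n}(t,s)$ are at least $e^{-S}$ for $0\le t-s\le1$, and inside the window}
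$$
(K_{m,n})_{k,k+1}\ge b_ke^{-2S},\qquad (K_{m,n})_{k,k-1}\ge a_{k-1}e^{-2S}.
$$
This follows from variation of constants in the $k$th equation. Hence $K_{m,n}$ is primitive. We write its Perron root as $e^{-\gamma_{m,n}(X)}$. The matrix $K_{m,n}$ represents the one-period transition operator on vectors with zero sum, so $\gamma_{m,n}(X)>0$ is the exact rate of convergence of the truncated process.

\smallskip
(C) Call a non-negative sequence \emph{unimodal} if $u_j\ge\min(u_i,u_k)$ whenever $i<j<k$. \emph{The columns of $V_{m,n}(t,s)$ and of $V(t,s)$ are unimodal, and so is the Perron vector of $K_{m,n}$} (cf.\ \cite{KK}). Indeed, by Euler's method with one intensity at a time, $V_{m,n}(t,s)$ is a limit of compositions of maps that replace one $u_k$ by a number between $u_k$ and a neighbouring term. Such a map inserts an intermediate term and deletes a term, and both operations preserve unimodality. The other two assertions follow by passing to the limit.

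\section{Basic estimates}

Define two positive sequences on $\Z$ by $\nu_0^+=\nu_0^-=1$ and
\begin{equation}\label{nu}
\frac{\nu_k^+}{\nu_{k-1}^+}=\frac{e^{a_{k-1}}-1}{1-e^{-b_k}},\qquad
\frac{\nu_k^-}{\nu_{k-1}^-}=\frac{1-e^{-a_{k-1}}}{e^{b_k}-1}.
\end{equation}
These are the reversible measures of the two homogeneous processes from the Introduction. Note that $\nu_k^+\ge\nu_k^-$ for $k\ge0$ and $\nu_k^+\le\nu_k^-$ for $k\le0$. The reflection $X\to-X$ interchanges their roles.

\begin{theorem}
{\rm(i)} All processes in $\cP$ are ergodic if and only if
\begin{equation}\label{all}
\sum_{k\in\Z}\max(\nu_k^+,\nu_k^-)<\infty.
\end{equation}

{\rm(ii)} At least one process in $\cP$ is ergodic if and only if $\sum_{k}\min(\nu_k^+,\nu_k^-)<\infty$.

{\rm(iii)} Under \eqref{all}, for every process in $\cP$ and all $k$ and $t$,
\begin{equation}\label{sandwich}
\frac{\sum_{i\ge k}\nu_i^-}{\sum_{i\in\Z}\nu_i^-}\le\sum_{i\ge k}\pi_i(t)\le\frac{\sum_{i\ge k}\nu_i^+}{\sum_{i\in\Z}\nu_i^+}.
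\end{equation}
Each bound is attained by some process in $\cP$, at $t=0$ and for all $k$ at once.
\end{theorem}

\begin{proof}
Put
$$
E_k(s,t)=\exp\Big(-\int_s^t(\la_{k-1}+\mu_k)\Big),\qquad
\theta_k(t)=\int_{-\infty}^t\la_{k-1}(s)E_k(s,t)\,ds.
$$
The same integral with $\mu_k(s)$ in place of $\la_{k-1}(s)$ equals $1-\theta_k(t)$. Summing over the periods and then dropping $\mu_k$ from the exponent, we get
$$
\theta_k(t)=\frac{\int_{t-1}^t\la_{k-1}(s)E_k(s,t)\,ds}{1-e^{-a_{k-1}-b_k}}
\le\frac{1-e^{-a_{k-1}}}{1-e^{-a_{k-1}-b_k}}=:\bar\theta_k,
\qquad \frac{\bar\theta_k}{1-\bar\theta_k}=\frac{\nu_k^+}{\nu_{k-1}^+}.
$$

Suppose first that a limiting regime exists. Let $F_k(t)$ be its tails and $M_k=\max_tF_k(t)$. By \eqref{tail},
\begin{equation}\label{voc}
F_k(t)=\int_{-\infty}^t\big(\la_{k-1}(s)F_{k-1}(s)+\mu_k(s)F_{k+1}(s)\big)E_k(s,t)\,ds.
\end{equation}
Since $M_{k-1}\ge M_{k+1}$, this gives $M_k\le\bar\theta_kM_{k-1}+(1-\bar\theta_k)M_{k+1}$. In other words,
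\begin{equation}\label{mono}
c_k=(M_k-M_{k+1})/\nu_k^+\quad\mbox{is non-increasing in }k.
\end{equation}
By Dini's theorem $M_k$ tends to $1$ and to $0$ at the two ends of $\Z$, so $\sum_kc_k\nu_k^+=1$. Some $c_j$ is therefore positive, and $\sum_{k\le j}\nu_k^+\le1/c_j$. Together with the reflected statement this proves necessity in (ii). Moreover, \eqref{mono} implies
\begin{equation}\label{cheb}
\sum_{i\ge k}c_i\nu_i^+\sum_{i<k}\nu_i^+\le\sum_{i<k}c_i\nu_i^+\sum_{i\ge k}\nu_i^+ .
\end{equation}
Under \eqref{all} this is the upper bound in \eqref{sandwich} for $M_k$. The lower bound follows by reflection.

Now assume \eqref{all}, take any process in $\cP$ with $X(0)=0$, and let $M_k$ be the maximum of its tail $F_k$ over a finite interval $[0,\tau]$. For $k\ge1$ formula \eqref{voc} holds with the lower limit $0$. Hence \eqref{mono} holds for $k\ge0$, and \eqref{cheb} holds with the sums restricted to $i\ge0$. As $M_0\le1$, $M_k\to0$, and $\tau$ is arbitrary, we obtain for $n\ge0$ and, by reflection, for $m\le0$
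\begin{equation}\label{conc}
\begin{split}
\Pr\nolimits_0(X(t)>n)&\le\varepsilon_n^+:=\sum_{i>n}\nu_i^+\Big/\sum_{i\ge0}\nu_i^+,\\
\Pr\nolimits_0(X(t)<m)&\le\varepsilon_m^-:=\sum_{i<m}\nu_i^-\Big/\sum_{i\le0}\nu_i^-
\end{split}
\end{equation}
for all $t\ge0$. An irreducible chain with tight distributions is positive recurrent, which proves sufficiency in (i).

For the remaining assertions, assign a sign to every $k\in\Z$. Let the pair $\la_{k-1},\mu_k$ act only in the first half of the period if $k$ is even, and only in the second half if $k$ is odd. Divide that half into two quarters. For the sign $+$ let $\mu_k$ be supported in the earlier quarter and $\la_{k-1}$ in the later one, and for the sign $-$ reverse the order. This can be done with continuous intensities that satisfy \eqref{means} and do not exceed $5S$.

During each half-period $\Z$ splits into non-communicating pairs $\{k-1,k\}$. For the sign $+$ the half-period transition probabilities are $1-e^{-a_{k-1}}$ from $k-1$ to $k$, and $(1-e^{-b_k})e^{-a_{k-1}}$ from $k$ to $k-1$. Their ratio is $\nu_k^+/\nu_{k-1}^+$. For the sign $-$ the ratio is likewise $\nu_k^-/\nu_{k-1}^-$. So the measure $\nu$ with these successive ratios and $\nu_0=1$ is invariant for both half-periods. The invariant measure of an irreducible recurrent chain is unique up to a factor, hence the process is ergodic exactly when $\nu$ is summable. Suitable signs give $\nu=\max(\nu^+,\nu^-)$, $\nu=\min(\nu^+,\nu^-)$ and $\nu=\nu^\pm$. These choices prove, respectively, necessity in (i), sufficiency in (ii), and attainment in (iii).
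\end{proof}

\begin{corollary}
Assume \eqref{all}. Let $X\in\cP$, let $X^*$ be its truncation to $\{m,\dots,n\}$, $m<0<n$, and let $X(0)=X^*(0)=0$. Then \eqref{conc} holds, and for all $k$ and $t\ge0$
$$
-\varepsilon_m^-\le\Pr(X(t)\ge k)-\Pr(X^*(t)\ge k)\le\varepsilon_n^+.
$$
\end{corollary}

\begin{proof}
For $k\le m$ and $k>n$ this follows from \eqref{conc}. For $m<k\le n$ the difference solves \eqref{tail} with zero initial values and with boundary values in $[-\varepsilon_m^-,\varepsilon_n^+]$. Constants solve \eqref{tail} and the system preserves order, so the difference stays in this interval.
\end{proof}

We turn to the rate of convergence. For $c>0$, $x\ge-c$ and real $y$ put
$$
\Phi(c;x,y)=\frac{\sinh((c+x)/2)}{\sinh(c/2)}\,e^{-|y|/2}.
$$
Since $\sinh(z+h)-e^h\sinh z=e^{-z}\sinh h$, we have
\begin{equation}\label{M}
\Phi(c;x+\xi,y\pm\xi)>\Phi(c;x,y)\qquad\mbox{for }\xi>0.
\end{equation}
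Call $\gamma\ge0$ \emph{admissible} on $\{m,\dots,n\}$ if there are numbers $x_k,y_k$ such that
\begin{equation}\label{adm1}
x_k\ge-a_{k-1},\quad y_k\ge-b_k,\quad x_k+y_k=-\gamma\qquad(m<k\le n),
\end{equation}
\begin{equation}\label{adm2}
G_i:=\Phi(b_i;y_i,x_i)\,\Phi(a_i;x_{i+1},y_{i+1})\ge1\qquad(m<i<n).
\end{equation}
Admissibility on $\Z$ is defined by the same conditions for all $k,i\in\Z$.

Zero is admissible, with $x_k=y_k=0$. By \eqref{adm1} all the variables lie in $[-S,S]$, so by compactness there is a largest admissible number. We denote it by $\gamma_{m,n}^*$, and by $\gamma^*$ in the case of $\Z$. Adding the same $\xi>0$ to all $x_k,y_k$ shows, by \eqref{M}, that every smaller non-negative number is admissible too. Restriction and a diagonal argument give
$$
\gamma_{-n,n}^*\downarrow\gamma^*\qquad(n\to\infty).
$$

The numbers $x_k,y_k$ need not be guessed. Given $\gamma$, consider the recursion
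\begin{equation}\label{rec}
x_{m+1}=-a_m,\qquad y_k=-\gamma-x_k,\qquad x_{i+1}>-a_i\mbox{ is the root of }G_i=1.
\end{equation}
Each step is elementary and has at most one solution, because
$$
\Phi(a;x,-\gamma-x)=\min\left(e^{-\gamma/2}\,\frac{1-e^{-a-x}}{1-e^{-a}},\ e^{\gamma/2}\,\frac{e^{a+x}-1}{e^a-1}\right).
$$
We say that the recursion \emph{succeeds} if the roots exist for $m<i<n$ and $y_k\ge-b_k$ for $m<k\le n$.

\begin{lemma}
{\rm(i)} Let $(\tilde x,\tilde y)$ satisfy \eqref{adm1} and \eqref{adm2}. Let $(x,y)$ satisfy \eqref{adm1} with the same $\gamma$, with $x_{m+1}=-a_m$ and with all $G_i\le1$. Then $y_k\ge\tilde y_k$ for all $k$.

{\rm(ii)} For $\gamma\ge0$ the recursion succeeds if and only if $\gamma\le\gamma_{m,n}^*$. For $\gamma=\gamma_{m,n}^*$ it ends with $y_n=-b_n$.
\end{lemma}

\begin{proof}
We have $x_{m+1}\le\tilde x_{m+1}$. If $x_i\le\tilde x_i$, then $y_i\ge\tilde y_i$, and by \eqref{M} the first factor of $G_i$ is at least the (positive) first factor of $\tilde G_i$. As $G_i\le1\le\tilde G_i$, the second factors satisfy the opposite inequality, so $x_{i+1}\le\tilde x_{i+1}$. This proves (i).

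If $\gamma$ is admissible, the same induction and the intermediate value theorem give a root in $(-a_i,\tilde x_{i+1}]$ at each step, so the recursion succeeds. The converse is immediate. When the recursion succeeds, $G_i=1$ forces $y_i>-b_i$ for $i<n$. By strict monotonicity the roots persist and vary continuously under small changes of $\gamma$. If also $y_n>-b_n$, the recursion therefore succeeds for a slightly larger $\gamma$. This is impossible for $\gamma=\gamma_{m,n}^*$.
\end{proof}

Thus $\gamma_{m,n}^*$ can be computed by bisection. The next lemma is the source of the function $\Phi$.

\begin{lemma}
Let $\la,\mu\ge0$ and $f$ be locally integrable $1$-periodic functions, with $\int_0^1\la=a>0$ and $\int_0^1\mu=b>0$. Let $w$ be an absolutely continuous $1$-periodic solution of
$$
w'=\ell-r+f,\qquad\mbox{where}\quad \ell=\la(e^{-w}-1),\quad r=\mu(e^w-1).
$$
Put $x=\int_0^1\ell$ and $y=\int_0^1r$. Assume that $w$ does not change sign, or that $\ell\ge0$ and $r\ge0$ almost everywhere. Then
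\begin{equation}\label{key}
\sinh\frac{a+x}2\,\sinh\frac{b+y}2\le\sinh\frac a2\,\sinh\frac b2\,\exp\Big(\frac12\int_0^1|f|\Big).
\end{equation}
\end{lemma}

\begin{proof}
Put $\alpha=\ln\frac{e^{a+x}-1}{e^a-1}$ and $\beta=\ln\frac{e^{b+y}-1}{e^b-1}$. By periodicity $\int_0^1f=y-x$, so \eqref{key} is equivalent to
\begin{equation}\label{key2}
\alpha+\beta\le\frac12\Big(x+y+\int_0^1|f|\Big)=x+\int_0^1f_+ .
\end{equation}
Since $\mu+r=\mu e^w$, for every $s$ we have
$$
e^{b+y}-1=\int_s^{s+1}\mu(t)e^{\int_s^t\mu}\;e^{w(t)+\int_s^tr}\,dt,\qquad
e^b-1=\int_s^{s+1}\mu(t)e^{\int_s^t\mu}\,dt.
$$
So $e^\beta$ is a weighted mean of $e^{w(t)+\int_s^tr}$. The same argument applies to $\la$. Hence, for every $s$,
\begin{equation}\label{mv}
\beta\le\max_{s\le t\le s+1}\Big(w(t)+\int_s^tr\Big),\qquad
\alpha\le\max_{s\le t\le s+1}\Big(-w(t)+\int_s^t\ell\Big).
\end{equation}

Suppose that $w\le0$. Then $\ell\ge0\ge r$. Let $t_0$ be a point of maximum of $w$. By \eqref{mv} there are $t_1\in[t_0,t_0+1]$ and $t_2\in[t_1,t_1+1]$ with
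$$
\alpha\le-w(t_1)+\int_{t_0}^{t_1}\ell,\qquad \beta\le w(t_2)+\int_{t_1}^{t_2}r.
$$
If $t_2>t_0+1$, replacing $t_2$ by $t_0+1$ does not decrease either term on the right of the second inequality. So we may assume $t_2\le t_0+1$. Adding the inequalities and using the equation for $w$, we get
$$
\alpha+\beta\le\int_{t_0}^{t_2}\ell+\int_{t_1}^{t_2}f\le x+\int_0^1f_+ .
$$
The case $w\ge0$ reduces to this one by the substitution $(w,\la,\mu,f)\to(-w,\mu,\la,-f)$.

In the remaining case $w(s)=0$ for some $s$, and $\ell,r\ge0$. Then $\ell=0$ a.e.\ on $\{w\ge0\}$ and $r=0$ a.e.\ on $\{w\le0\}$. Therefore, almost everywhere,
$$
(w_+)'+r=f\,1_{\{w>0\}},\qquad (w_-)'+\ell=-f\,1_{\{w<0\}}.
$$
The integrals of the right-hand sides over a period are $y$ and $x$. Integrating from $s$ and using \eqref{mv}, we obtain, with all integrals taken within one period,
$$
\beta\le\int_{w>0}f_+=\frac12\Big(y+\int_{w>0}|f|\Big),\qquad
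\alpha\le\int_{w<0}f_-=\frac12\Big(x+\int_{w<0}|f|\Big).
$$
Their sum gives \eqref{key2}.
\end{proof}

\begin{theorem}
For all integers $m<n$,
$$
\min_{X\in\cP}\gamma_{m,n}(X)=\gamma_{m,n}^*.
$$
The minimum is attained by a process in which each of $\la_m,\dots,\la_{n-1}$ and $\mu_{m+1},\dots,\mu_n$ consists of one pulse per period, and no two of these pulses overlap.
\end{theorem}

\begin{proof}
\emph{Step 1: a slowest process exists in a wider class.} Let the $2(n-m)$ intensities of the truncated process be arbitrary non-negative integrable functions on $[0,1]$ satisfying \eqref{means}, extended periodically. Fact (B) remains true. Let $\Sigma(t)$ be their sum, and let $H=1+\int_0^1\Sigma$, which depends only on the means. The time change $t\mapsto(t+\int_0^t\Sigma)/H$ preserves both \eqref{means} and $K_{m,n}$, and makes all intensities at most $H$.

The intensities bounded by $H$ and satisfying \eqref{means} form a weak-$*$ sequentially compact set in $L_\infty$. Along a convergent sequence the Cauchy matrices are uniformly Lipschitz, and any uniform limit of them solves the limiting integral equation. Hence $K_{m,n}$ and its Perron root converge. So the rate attains a minimum $\gamma_0$ in the wider class. Fix minimizing intensities.

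\emph{Step 2: the first-order condition.} Let $\vu(t)$ be a positive solution of the finite system with $\vu(t+1)=e^{-\gamma_0}\vu(t)$. Put
$$
\ell_k=\la_{k-1}\Big(\frac{u_{k-1}}{u_k}-1\Big),\quad r_k=\mu_k\Big(\frac{u_{k+1}}{u_k}-1\Big),\quad
x_k=\int_0^1\ell_k,\quad y_k=\int_0^1r_k.
$$
Since $(\ln u_k)'=\ell_k+r_k$, these numbers satisfy \eqref{adm1} with $\gamma=\gamma_0$. Also $x_{m+1}=-a_m$ and $y_n=-b_n$.

Let $\psi(1)$ be the left Perron vector of $K_{m,n}$, and put $\psi(t)=V_{m,n}(1,t)^T\psi(1)>0$ for $0\le t\le 1$. Replace $\mu_k$ by $(1-\epsilon)\mu_k+\epsilon\tilde\mu$, where $\tilde\mu\ge0$ has integral $b_k$. By the perturbation formula for a simple eigenvalue, the derivative of the Perron root at $\epsilon=0$ is a positive multiple of
$$
\int_0^1(\tilde\mu-\mu_k)\,\psi_k\,(u_{k+1}-u_k)\,dt.
$$
This must be non-positive for every $\tilde\mu$. Hence $\mu_k$ vanishes a.e.\ outside the set where the continuous function $\psi_k(u_{k+1}-u_k)$ attains its maximum on $[0,1]$. Consequently, if $u_{k+1}>u_k$ at some time, then $r_k\ge0$ a.e.; otherwise $r_k\le0$. In the same way, if $u_{k-1}>u_k$ at some time, then $\ell_k\ge0$ a.e.; otherwise $\ell_k\le0$.

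\emph{Step 3: the lower bound.} For $m<i<n$ the function $w=\ln(u_{i+1}/u_i)$ is periodic, and
$$
w'=\ell_{i+1}-r_i+f,\qquad f=r_{i+1}-\ell_i,
$$
where $\ell_{i+1}=\la_i(e^{-w}-1)$ and $r_i=\mu_i(e^w-1)$. If $w$ changes sign, then $\ell_{i+1},r_i\ge0$ by Step~2, so Lemma~2 applies in all cases. Neither $\ell_i$ nor $r_{i+1}$ changes sign, hence $\int_0^1|f|\le|x_i|+|y_{i+1}|$. Now \eqref{key} gives $G_i\le1$.

Suppose that $\gamma_0<\gamma_{m,n}^*$. Take a solution of \eqref{adm1}, \eqref{adm2} for $\gamma_{m,n}^*$ and add $(\gamma_{m,n}^*-\gamma_0)/2$ to all its terms. We get a solution $(\tilde x,\tilde y)$ for $\gamma_0$ with $\tilde y_n>-b_n=y_n$, contrary to Lemma~1(i). Thus $\gamma_{m,n}(X)\ge\gamma_0\ge\gamma_{m,n}^*$ for every $X\in\cP$.

\emph{Step 4: attainment.} Let now $x_k,y_k$ be given by \eqref{rec} with $\gamma=\gamma_{m,n}^*$. Then $x_{m+1}=-a_m$, $y_n=-b_n$, and all $G_i=1$. Assign to the $2(n-m)$ intensities distinct points of the circle $\mathbb{R}/\Z$, subject to the following rule for each $m<i<n$:
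\begin{quote}
the arc running forward from $\mu_i$ to $\la_i$ contains $\la_{i-1}$ exactly when $x_i>0$, and contains $\mu_{i+1}$ exactly when $y_{i+1}<0$.
\end{quote}
This is done by induction, starting from arbitrary points for $\la_m$ and $\mu_{m+1}$. Place $\la_i$ immediately after $\la_{i-1}$ if $x_i>0$, and immediately after $\mu_i$ otherwise. Then place $\mu_{i+1}$ immediately before $\la_i$ if $y_{i+1}<0$, and immediately after it otherwise.

Replace the points by continuous pulses with the integrals \eqref{means} and with disjoint supports, choosing the time origin outside them. Keep all other intensities constant. This defines a process in $\cP$. In the finite system the pulses of $\mu_k$ and of $\la_{k-1}$ change only $u_k$, and act respectively as
\begin{equation}\label{pulse}
u_k\mapsto e^{-b_k}u_k+(1-e^{-b_k})u_{k+1},\qquad
u_k\mapsto e^{-a_{k-1}}u_k+(1-e^{-a_{k-1}})u_{k-1}.
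\end{equation}

Define positive functions $v_k(t)$ outside the pulses as follows. Across each pulse of $\la_{k-1}$ the function $v_k$ is multiplied by $e^{x_k}$, across each pulse of $\mu_k$ it is multiplied by $e^{y_k}$, and otherwise it does not change. Then $\vv(t+1)=e^{-\gamma}\vv(t)$, so the ratios $v_{i+1}/v_i$ are periodic. Choose the initial values so that just after the pulse of $\mu_i$
$$
\frac{v_{i+1}}{v_i}=P_i:=\frac{1-e^{-b_i-y_i}}{1-e^{-b_i}}>0\qquad(m<i<n).
$$
This equality says precisely that the change of $v_i$ across that pulse agrees with \eqref{pulse}. The change of $v_{i+1}$ across the pulse of $\la_i$ agrees with \eqref{pulse} if just before this pulse
$$
\frac{v_i}{v_{i+1}}=Q_i:=\frac{e^{x_{i+1}}-e^{-a_i}}{1-e^{-a_i}}.
$$
By the placement rule the ratio at that moment is $P_i^{-1}e^{(x_i)_++(y_{i+1})_-}$. This is indeed $Q_i$, because $x_{i+1}-y_i=x_i-y_{i+1}$ and
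$$
P_iQ_i=G_i\exp\frac{|x_i|+|y_{i+1}|+x_{i+1}-y_i}2=e^{(x_i)_++(y_{i+1})_-}.
$$
For the pulses of $\la_m$ and $\mu_n$ agreement follows from $x_{m+1}=-a_m$ and $y_n=-b_n$. Thus $\vv(0)$ is a positive eigenvector of $K_{m,n}$ with the eigenvalue $e^{-\gamma}$, which is therefore the Perron root.
\end{proof}

\begin{theorem}
Assume \eqref{all}. For every $j\in\Z$ there is a constant $C_j$, depending only on $j$ and the means, such that every $X\in\cP$ with $X(0)=j$ satisfies
\begin{equation}\label{rate}
\|\vp(t)-\vpi(t)\|\le C_je^{-\gamma^*t},\qquad t\ge0.
\end{equation}
For every $\gamma>\gamma^*$ there are a process in $\cP$ and an initial state for which $e^{\gamma t}\|\vp(t)-\vpi(t)\|$ is unbounded.
\end{theorem}

\begin{proof}
For $\gamma^*=0$ the bound \eqref{rate} is trivial, so let $\rho=e^{-\gamma^*}<1$. Fix $X\in\cP$, and let $\vv^{(n)}$ be the Perron vector of $K_{-n,n}$ with $v_0^{(n)}=1$. By Theorem~2, $K_{-n,n}\vv^{(n)}\le\rho\vv^{(n)}$. Together with (B) this bounds the ratios of neighbouring coordinates. So $h_k^{-1}\le v_k^{(n)}\le h_k$, where $h_k$ depends only on $k$ and the means. A subsequence converges coordinatewise. By (A), (C) and Fatou's lemma, its limit $\vv$ is unimodal and
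$$
v_0=1,\qquad h_k^{-1}\le v_k\le h_k,\qquad K\vv\le\rho\vv.
$$

We claim that $\sup_kv_k$ is bounded in terms of the means. By \eqref{conc}, choose $q\ge1$ with $\Pr_0(X(t)\ge q)\le\varepsilon^+_{q-1}\le1/4$ for all $t$. Then choose an integer $N\ge1$ with $\rho^Nh_q\le1/2$. Suppose that $v_k\ge1$ for some $k>q$. By unimodality $\vv$ dominates the indicator of $\{1,\dots,k\}$, which is the difference of the tail vectors of $\ve_k$ and $\ve_0$. Therefore
\begin{align*}
\frac12\ge(K^N\vv)_q&\ge\Pr\nolimits_k(X(N)\ge q)-\Pr\nolimits_0(X(N)\ge q)\\
&\ge\frac34-(1-e^{-NS})^{k-q}.
\end{align*}
The last inequality holds because, to get below $q$ by time $N$, the particle must end its first sojourn in each of the states $k,\dots,q+1$ within time $N$. Given the past, each of these events has probability at most $1-e^{-NS}$. So $k$ is bounded above in terms of the means. The mirror argument bounds from below the indices with $v_k\ge1$. Since $v_k\le h_k$, the claim follows.

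Let $\vv(t)=V(t,0)\vv$. Then $\sup_kv_k(t)\le\rho^{\lfloor t\rfloor}\sup_kv_k$, and $v_k(s)\ge e^{-S}/h_k$ for $0\le s\le1$. For such $s$ and $t\ge s$, the tail vector of $U(t,s)(\ve_k-\ve_{k-1})$ is $V(t,s)\ve_k\le\vv(t)/v_k(s)$. It is unimodal by (C), so its total variation is at most twice its supremum. Hence
$$
\|U(t,s)(\ve_k-\ve_{k-1})\|\le C_k'\rho^t,
$$
where $C_k'$ depends only on $k$ and the means. If $X(0)=j$, then by periodicity
$$
\vp(t+1)-\vp(t)=\big(U(t+1,0)-U(t+1,1)\big)\ve_j=\int_0^1U(t+1,s)A(s)\ve_j\,ds.
$$
Here $A(s)\ve_j=\la_j(s)(\ve_{j+1}-\ve_j)-\mu_j(s)(\ve_j-\ve_{j-1})$, and thus
$$
\|\vp(t+1)-\vp(t)\|\le(a_jC_{j+1}'+b_jC_j')\rho^{t}.
$$
Summation over $t,t+1,\dots$ gives \eqref{rate}.

Now let $\gamma>\gamma^*\ge0$. Choose $n$ with $\gamma_{-n,n}^*<\gamma$ and take the extremal process of Theorem~2 for this window. By (A) and the Perron--Frobenius theorem there is $c>0$ such that for all integers $N\ge1$
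$$
\|U(N,0)(\ve_0-\ve_{-1})\|\ge(K^N)_{00}\ge(K_{-n,n}^N)_{00}\ge c\,e^{-\gamma_{-n,n}^*N}.
$$
So one of the initial states $0$, $-1$ has the required property.
\end{proof}

For the means of the double-ended queue everything can be written out. Put
$$
g(a,b)=a+b-2\arsinh\sqrt{(1-e^{-a})(e^b-1)}.
$$

\begin{corollary}
Let $a_i=a$ for all $i$, $b_i=b$ for $i>0$, and $b_i=b'$ for $i\le0$. All processes in $\cP$ are ergodic if and only if
\begin{equation}\label{taxi}
e^a+e^{-b}<2\qquad\mbox{and}\qquad e^{b'}+e^{-a}<2.
\end{equation}
In that case $\gamma^*=\min\big(g(a,b),\,g(b',a)\big)>0$.
\end{corollary}

\begin{proof}
The two halves of the series \eqref{all} are geometric, with the ratios $(e^a-1)/(1-e^{-b})$ and $(e^{b'}-1)/(1-e^{-a})$. This gives \eqref{taxi}, which we now assume.

Put $\kappa=(1-e^{-a})(e^b-1)$ and $\sigma=a+b-\gamma$, where $0\le\gamma\le a+b$. Let $x\ge-a$, $y\ge-b$, $x+y=-\gamma$ and $\omega=e^{-a-x}$. From $|x|+|y|\ge x-y$ we get
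\begin{equation}\label{par}
\Phi(a;x,y)\,\Phi(b;y,x)\le\frac{J_\gamma(\omega)}\kappa,\qquad J_\gamma(\omega)=(1-\omega)(e^\sigma\omega-1),
\end{equation}
with equality when $x\ge0$. The parabola $J_\gamma$ has its maximum $\sinh^2(\sigma/2)$ at $\omega_\gamma=(1+e^{-\sigma})/2$. This maximum is at least $\kappa$ exactly when $\gamma\le g(a,b)$.

Let $\gamma$ be admissible on $\Z$. In the product $G_1\cdots G_n$ collect the two factors containing $(x_k,y_k)$, for $2\le k\le n$. The two remaining factors are bounded, so by \eqref{par}
$$
1\le\mbox{const}\cdot\big(\sinh^2(\sigma/2)/\kappa\big)^{n-1}\qquad\mbox{for all }n.
$$
Hence $\gamma\le g(a,b)$, and by reflection $\gamma\le g(b',a)$.

Conversely, $J_0(e^{-a})=\kappa$, and the first inequality in \eqref{taxi} means that $\omega_0<e^{-a}$. So $g(a,b)>0$, and $J_\gamma\le J_0<\kappa$ on $(e^{-a},1]$. For $0\le\gamma\le g(a,b)$ it follows that $\omega_\gamma\le e^{-a}$. The pair $(x,y)$ corresponding to $\omega_\gamma$ thus has $x\ge0$ and $y\ge-b$, and for it the left side of \eqref{par} is at least $1$.

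Let $\gamma=\min(g(a,b),g(b',a))$. Take this pair as $(x_k,y_k)$ for all $k\ge1$. For $k\le0$ take the pair $(x',y')$ given by the reflected argument, for which $y'\ge0\ge x'$. Then $G_i\ge1$ for $i\ne0$. Finally, $x\ge x'$ and \eqref{M} give
$$
G_0=\Phi(b';y',x')\,\Phi(a;x,y)\ge\Phi(b';y',x')\,\Phi(a;x',y')=G_{-1}\ge1.
$$
So $\gamma$ is admissible on $\Z$.
\end{proof}

\section{Numerical examples}

We take the mean intensities of the two examples of \cite{SRZK}, discard the information on shapes and phases, and let the period $T$ vary. All numbers below are values of the formulas proved above.

The first example is a two-server queue reflected about the origin. The mean intensity of a step away from the origin is $1$. The mean intensity of a step towards it from the state $k$ is $3\min(|k|,2)$. By Theorem~1 these means guarantee ergodicity exactly when
$$
e^T+e^{-6T}<2,
$$
that is, for $T$ below approximately $0.685$. The particular process studied in \cite{SRZK} has $T=1$ and is ergodic. The class to which it belongs nevertheless contains a non-ergodic process, although the mean load is only $1/6$.

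For $T=1/2$ the ratio $\nu_k^+/\nu_{k-1}^+$ is about $0.835$ for $k=1$ and $0.683$ for $k\ge2$. By Corollary~1, for $X(0)=0$ the truncation to $\{-50,\dots,50\}$ changes the distribution function by less than $4\times10^{-9}$. This holds at all times and for all shapes of the intensities.

The second example is the double-ended queue. Passengers arrive with mean intensity $2$. Taxis arrive with mean intensity $4$ when passengers are waiting, and $1$ otherwise. So $a=2T$, $b=4T$ and $b'=T$. For $z>1$ the inequality $z+z^{-2}<2$ is equivalent to $z^2-z-1<0$, and therefore \eqref{taxi} reduces to
$$
T<\frac12\ln\frac{1+\sqrt5}2\approx0.2406.
$$
The worst-case rate per unit of time is $T^{-1}\min\big(g(2T,4T),g(T,2T)\big)$:

\begin{center}
\begin{tabular}{c|ccccc}
period $T$ & $\to0$ & $0.05$ & $0.10$ & $0.15$ & $0.20$\\ \hline
worst-case rate & $0.172$ & $0.138$ & $0.107$ & $0.045$ & $0.009$
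\end{tabular}
\end{center}

The first entry is $(\sqrt2-1)^2$, the value suggested by averaging. In the first three columns the minimum comes from the queue of taxis. In the last two it comes from the queue of passengers, although averaging makes that side twice as fast.

\section{Conclusion}

For periodic BDPs on $\Z$ with bounded intensities and positive means, we have determined when the period and the means force ergodicity and when they permit it. In the first case they also give sharp bounds for the limiting regime and the best rate $\gamma^*\ge0$ valid for the whole class. On a finite state space the slowest rate is attained with one pulse of each intensity per period.

The results have limitations. The constant $C_j$ in \eqref{rate} is uniform over the class but has not been optimized. The extremal intensities vanish during most of the period, so better guarantees may hold when pointwise bounds are prescribed together with the means. The exact rate under both kinds of constraints is not determined here.

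\end{document}
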